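# A Computability Dichotomy for Maximally Permissive Supervisor Synthesis in Discrete-Event Systems with Bounded FIFO Delays and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a deterministic supervisor that communicates with a finite plant over two FIFO channels with bounded delays and boundedly many consecutive losses. Hou et al. described the resulting closed-loop language exactly, with the aim of synthesizing maximally permissive safe supervisors. We determine the networks for which this aim can always be met, when specifications are regular and prefix-closed and supervisors are compared by language inclusion. If observations cannot be lost, a finite-state maximal supervisor exists whenever a safe one does, and it is computable in exponential time for each fixed network. If even isolated observations can be lost, it is undecidable whether a specification can be achieved exactly, and some plants have maximal supervisors but no computable one. These negative results hold for all delay bounds, with every event observable and only one event controllable. As an application, we synthesize supervisors that are safe under all permitted losses and maximal on the runs in which no observation is lost.

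## I. Introduction

Supervisory control of discrete-event systems (DESs) starts from two questions. Can a specification be achieved exactly? If not, can one construct a safe supervisor whose behavior cannot be enlarged? With ideal communication and prefix-closed specifications, both are settled. Achievability is characterized by controllability and observability [2], [3] and is decidable in polynomial time [4]. Finite-state maximal supervisors can be synthesized [5], [6], also under a lower bound on the behavior [7], and maximality can be verified [8].

In a networked DES, observations and control actions may be delayed or lost. Existence conditions and synthesis procedures were developed in [9]–[11] for a language in which the effect of the network is chosen afresh at each event. Hou, Ji, Wang, Weng, and Li [1] showed that such a language can contain strings that no run produces. They replaced it by the exact language of the FIFO channels, constructed an exact state estimator, and used it to synthesize safe supervisors. For maximal permissiveness they suggested choosing control actions greedily, and they left the formal algorithm aside. Their work therefore leaves both questions open for the exact language.

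In this paper, we answer both questions in the model of [1]. That is, we assume that (1) there is one deterministic supervisor; (2) both channels are FIFO; (3) observation and control delays are at most $N_o$ and $N_c$ event occurrences; and (4) at most $N_{l,o}$ observations and $N_{l,c}$ control actions are lost consecutively. The answers depend only on whether $N_{l,o}=0$.

For $N_{l,o}=0$, we decide achievability and compute a finite-state maximal supervisor, also under a lower bound on the behavior. Greedy choice does not suffice, even without losses. We instead order the strings by priority and keep the resulting ranking inside the state estimate.

For $N_{l,o}\ge1$, we prove that achievability is undecidable, both for arbitrary and for finite-state supervisors. Hence no decidable analogue of controllability and observability characterizes the exact language. We also construct a plant none of whose maximal supervisors is computable. The reason is that one string can be observed in several ways, and one observation can come from several strings. The decisions taken at different observations must then cooperate, and these constraints can follow the computation of a Turing machine.

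Finally, we combine our algorithm with the estimator of [1]. This gives an effective synthesis procedure for every network, provided that permissiveness is measured on the runs without observation losses.

Section II gives the model, and Section III bounds the age of the action in use. Sections IV and V treat networks without and with observation losses. Section VI compares the results with earlier work, Section VII gives the application, and Section VIII concludes. The propositions are proved in the Appendix.

## II. Preliminaries

### A. Networked DESs

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$, with $\delta$ partial, that generates $\mathcal L(G)$. The controllable, uncontrollable, observable, and unobservable events form the sets $\Sigma_c$, $\Sigma_{uc}$, $\Sigma_o$, and $\Sigma_{uo}$. The projection $P$ erases unobservable events, and $\overline L$ is the prefix closure of $L$. The *shortlex* order compares strings first by length and then alphabetically.

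The set of control actions is $\Pi=\{\pi:\Sigma_{uc}\subseteq\pi\subseteq\Sigma\}$. A *supervisor* is any map $S:\Sigma_o^*\to\Pi$. It is *finite-state* if a finite automaton with outputs computes it.

A *network* is a tuple $\mathcal N=(N_o,N_c,N_{l,o},N_{l,c})$ of nonnegative integers, and we put $N=N_o+N_c$. A state of the controlled system is a tuple $(q,x,n,\phi,y,m,t)$. Here $q$ is the plant state, $x$ is a queue of event–age pairs, $y$ is a queue of action–age pairs, $n$ and $m$ are loss counters, $\phi$ is the action in use, and $t$ is the observation received so far. The initial state is $(q_0,\varepsilon,0,S(\varepsilon),\varepsilon,0,\varepsilon)$. There are five kinds of moves.

1. *Event.* An event $\sigma\in\phi$ may occur if $\delta(q,\sigma)$ is defined, all ages in $x$ are below $N_o$, and all ages in $y$ are below $N_c$. Then $q$ becomes $\delta(q,\sigma)$ and all ages increase by one. If $\sigma\in\Sigma_o$, the pair $(\sigma,0)$ is appended to $x$.
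2. *Observation loss.* If $n<N_{l,o}$, any entry of $x$ may be deleted, and $n$ increases by one.
3. *Delivery.* The first entry of $x$, with event $\sigma$, is removed. The pair $(S(t\sigma),0)$ is appended to $y$, $t$ becomes $t\sigma$, and $n$ becomes $0$.
4. *Control loss.* If $m<N_{l,c}$, any entry of $y$ may be deleted, and $m$ increases by one.
5. *Execution.* The first entry of $y$ is removed, its action becomes $\phi$, and $m$ becomes $0$.

A *run* is a finite sequence of moves from the initial state. The language $\mathcal L(S/G)$ consists of the event strings of all runs.

**Remark 1.** This is the communication automaton of [1, Sec. III], with $t$ in place of the state of the supervisor. For a finite-state $S$, that automaton is finite, so $\mathcal L(S/G)$ is effectively regular.

### B. Synthesis problems

A *specification* is a nonempty prefix-closed regular language $K\subseteq\mathcal L(G)$. We also allow a regular *required language* $R\subseteq K$, which may be empty. After a product construction, we may assume that $K$ and $R$ consist of the strings that lead to given sets $Q_K,Q_R\subseteq Q$.

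**Definition 1.** A supervisor $S$ is *safe* if $\mathcal L(S/G)\subseteq K$, and *feasible* if $R\subseteq\mathcal L(S/G)\subseteq K$. It *achieves* $K$ if $\mathcal L(S/G)=K$. It is *maximal* if it is safe and no safe $S'$ satisfies $\mathcal L(S/G)\subsetneq\mathcal L(S'/G)$.

If $K$ is achievable, then the maximal supervisors are exactly those that achieve $K$.

## III. Runs of the Controlled System

Each observable event occurrence creates a *message*. The message enters $x$ and, if delivered, continues in $y$ as a control action. We number the messages $1,2,\ldots$ in order of creation. The initial action is message $0$, which counts as delivered and executed at the start. By FIFO, both deliveries and executions take place in increasing order. Put
$$D=(N_{l,o}+2)(N+N_{l,c}+2).$$

**Proposition 1.** *At any point of a run, at most $N+1$ messages are in the channels, and at most $D$ messages are newer than the last executed one. The numbers of two successively delivered messages differ by at most $D$.*

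We call a run *prompt* if each message, immediately after its creation, is either lost or delivered and executed. The channels are then empty before each event, so the delay bounds impose no restriction. If $N_{l,o}\ge1$, a prompt run may lose any set of messages that contains no two consecutive ones.

## IV. Synthesis Without Observation Losses

Throughout this section, $N_{l,o}=0$.

### A. Ranked state estimates

Suppose that a string $s$ ends with an observable event. When the corresponding message is delivered, the observation is $P(s)$. We may therefore write the action $S(P(s))$ into the message when it is created. A delivery then just transfers an action from $x$ to $y$ and resets its age. With this convention, a *channel configuration* is a tuple $(x,\phi,y,m)$, and moves 3–5 do not refer to $S$.

**Definition 2.** A *profile* is a pair $\rho=(q,C)$, where $q\in Q$ and $C$ is a set of channel configurations. It is *live* if $C\neq\emptyset$. It is *bad* if it is live with $q\notin Q_K$, or not live with $q\in Q_R$.

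For $\sigma\in\Sigma_{uo}$, let $\rho\cdot\sigma=(\delta(q,\sigma),C')$. Here $C'$ consists of the configurations reached from $C$ by any sequence of moves 3–5 followed by an occurrence of $\sigma$. For $\sigma\in\Sigma_o$, define $\rho\cdot(\sigma,\pi)$ in the same way, with the new message carrying $\pi$. Both are defined exactly when $\delta(q,\sigma)$ is.

Let $\rho\cdot_Ss$ be the profile obtained by reading $s$ from $\rho$, where an observable event that ends a prefix $s'$ carries $S(P(s'))$. Put $\rho_\pi=(q_0,\{(\varepsilon,\pi,\varepsilon,0)\})$. By induction on $s$, the profile $\rho_{S(\varepsilon)}\cdot_Ss$ contains exactly the configurations that are possible immediately after $s$. Hence, for $s\in\mathcal L(G)$,
$$s\in\mathcal L(S/G)\iff \rho_{S(\varepsilon)}\cdot_Ss\ \text{ is live}.\tag{1}$$

**Definition 3.** A *ranked estimate* is a possibly empty list $z=(\rho_1,\ldots,\rho_k)$ of distinct profiles. Order the pairs $(i,u)$, with $1\le i\le k$ and $u\in\Sigma_{uo}^*$, first by $i$ and then by $u$ in shortlex order. For $\sigma\in\Sigma_o$ and $\pi\in\Pi$, the list $\mathrm{NEXT}(z,\sigma,\pi)$ consists of the distinct profiles $\rho_i\cdot u\cdot(\sigma,\pi)$, sorted by the least pair $(i,u)$ that produces each of them.

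Consider the graph of ranked estimates reachable by NEXT from the one-element lists $(\rho_\pi)$. A vertex $z$ is *clean* if none of its profiles $\rho_i\cdot u$ is bad. Let $\mathcal Z$ be the largest set of clean vertices such that
$$\Pi(z,\sigma):=\{\pi:\mathrm{NEXT}(z,\sigma,\pi)\in\mathcal Z\}\ne\emptyset\quad\text{for all }z\in\mathcal Z,\ \sigma\in\Sigma_o .$$
It is obtained by repeated deletion, as in [6] and [1].

From a vertex $z$, a supervisor $S$ visits the vertices $z_\varepsilon=z$ and $z_{t\sigma}=\mathrm{NEXT}(z_t,\sigma,S(t\sigma))$. We say that $S$ *stays in $\mathcal Z$ from $z$* if all of them lie in $\mathcal Z$. Let $\nu$ be the largest number of distinct profiles $\rho_i\cdot u$ at one vertex.

**Proposition 2.** *A supervisor $S$ is feasible if and only if it stays in $\mathcal Z$ from $(\rho_{S(\varepsilon)})$. For a fixed network, $\nu=O(|Q|)$, and the graph can be built in time $2^{O(|\Sigma|+|Q|\log|Q|)}$.*

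### B. Choosing the control actions

The *outcome* of $S$ from $z=(\rho_1,\ldots,\rho_k)$ is
$$O(z,S)=\{(i,s):\rho_i\cdot_Ss\text{ is defined and live}\}.$$
The *level* of $(i,s)$ is $|P(s)|$. We write $X|_h$ for the elements of $X$ of level at most $h$. The set $O_0(z)=O(z,S)|_0$ does not depend on $S$.

**Definition 4.** Write $s=u_0\sigma_1u_1\cdots\sigma_hu_h$ with $\sigma_j\in\Sigma_o$ and $u_j\in\Sigma_{uo}^*$. Pairs $(i,s)$ are ordered lexicographically by the key
$$(P(s),\,i,\,u_0,\ldots,u_h),$$
where strings are compared in shortlex order. This is a well-order. For distinct sets $X,Y$ of pairs, we write $X\prec Y$ if the least element of their symmetric difference $X\triangle Y$ lies in $Y$.

The order $\prec$ is total and extends strict inclusion. All maxima below refer to it.

Let $z'=\mathrm{NEXT}(z,\sigma,\pi)$, and let $g(i,u)$ be the position of $\rho_i\cdot u\cdot(\sigma,\pi)$ in $z'$, when that profile is defined. For a set $X$ of pairs whose indices are positions in $z'$, put
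$$\mathrm{PRE}_{z,\sigma,\pi}(X)=\{(i,u\sigma s):(g(i,u),s)\in X\}.$$
For $z\in\mathcal Z$, define $V_0(z)=O_0(z)$ and
$$V_{h+1}(z)=O_0(z)\cup\bigcup_{\sigma\in\Sigma_o}\ \max_{\pi\in\Pi(z,\sigma)}\mathrm{PRE}_{z,\sigma,\pi}\big(V_h(\mathrm{NEXT}(z,\sigma,\pi))\big).\tag{2}$$

**Algorithm 1.**

1. Compute $\mathcal Z$. If it contains no list $(\rho_\pi)$, report that there is no feasible supervisor.
2. Put $d=\nu(|\mathcal Z|+1)+1$ and $H=d^2$. Evaluate (2) for $h=0,\ldots,H$. Let $\kappa(z,\sigma)$ attain the maximum for $h=H$.
3. Choose $\pi_0$ to maximize $V_H((\rho_\pi))$ subject to $(\rho_\pi)\in\mathcal Z$.
4. Return the following supervisor $S^*$. It starts at $(\rho_{\pi_0})$ with action $\pi_0$. On observing $\sigma$ at $z$, it issues $\kappa(z,\sigma)$ and moves to $\mathrm{NEXT}(z,\sigma,\kappa(z,\sigma))$.

**Proposition 3.** *The supervisor $S^*$ is feasible, and every feasible $S$ satisfies*
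$$\{1\}\times\mathcal L(S/G)\preceq\{1\}\times\mathcal L(S^*/G).$$
*Given the graph and its profiles, Steps 2–4 take time polynomial in $d$, $|\Sigma|$, and $|\Pi|$.*

**Theorem 1.** *Fix a network with $N_{l,o}=0$. In time $2^{O(|\Sigma|+|Q|\log|Q|)}$, Algorithm 1 decides whether a feasible supervisor exists and, if so, returns a finite-state supervisor that is feasible and maximal. Consequently, it is decidable whether $K$ is achievable and whether a given finite-state supervisor is maximal.*

*Proof.* The decision and the time bound follow from Propositions 2 and 3. A safe supervisor with a strictly larger language than $S^*$ would be feasible, contrary to Proposition 3. So $S^*$ is maximal.

To decide achievability, take $R=K$. To test a finite-state $S$, first check that it is safe and then take $R=\mathcal L(S/G)$. Then $S$ is maximal exactly when $\mathcal L(S^*/G)=R$. ∎

**Remark 2.** The constant in the exponent depends on the network. Supervisors of exponential size are already necessary with ideal communication [4].

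## V. Synthesis With Observation Losses

Throughout this section, we fix an arbitrary network with $N_{l,o}\ge1$. We first turn certain infinite Boolean formulas into plants, and then turn Turing machines into such formulas.

### A. Erasure formulas

Let $\Gamma$ be a finite alphabet containing a *blank* $\mathsf b$. Let $\square\notin\Gamma$ be a further letter, the *hole*, and put $\Gamma_\square=\Gamma\cup\{\square\}$. We write $v\approx v'$ if $v$ and $v'$ agree after their trailing blanks are removed.

**Definition 5.** An *erasure formula* consists of a regular set $U\subseteq\Gamma^*\square\Gamma^*\mathsf b$ of *variables* and regular sets $W_0,W_1\subseteq\Gamma^+$ of *clauses*. Put $W_2=W_0\cup W_1$. For a clause $w$, let $\mathrm{Var}(w)$ be the set of variables obtained by replacing one letter of $w$ by $\square$. We require that $U,W_0,W_1$ be closed under appending $\mathsf b$, and that
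$$\mathrm{Var}(w\mathsf b)=\mathrm{Var}(w)\,\mathsf b\qquad(w\in W_2).\tag{3}$$

**Definition 6.** A *coloring* is a map $\chi:U\cup W_2\to\{0,1,2\}$ that is constant on $\approx$-classes and satisfies $\chi(U)\subseteq\{0,1\}$. It is *regular* if each set $\chi^{-1}(i)$ is regular. A *demand* is a pair $(w,i)$ with $i\in\{0,1,2\}$ and $w\in W_i$. The coloring *meets* this demand if some word in $\{w\}\cup\mathrm{Var}(w)$ has color $i$. A *solution* is a coloring that meets every demand.

A solution must give color $2$ to every clause. A clause in $W_0$ or $W_1$ then says that one of its variables has value $0$ or $1$, respectively. By (3), a coloring meets $(w,i)$ if and only if it meets $(w\mathsf b,i)$.

### B. The plant of a formula

Put $\ell=D+1$. The plant has the uncontrollable events $\Gamma_\square\times\mathbb Z_{3\ell}$ and one controllable event $c$. All events are observable.

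For a word $v$ over $\Gamma_\square\cup\{c\}$, let $\langle v\rangle$ be the event string obtained by stamping the $j$th letter other than $c$ with $j\bmod3\ell$. A word $v\in\Gamma_\square^*$ has *phase* $i\in\{0,1,2\}$ if $|v|\equiv i\ell\pmod{3\ell}$. It has no phase if $\ell$ does not divide $|v|$.

The specification $K$ consists of the following strings:

- **(K1)** $\langle v\rangle$, for all $v\in\Gamma_\square^*$;
- **(K2)** $\langle w\,c\,\mathsf b^j\rangle$, where $(w,i)$ is a demand, $w$ has phase $i$, and $j\ge0$.

The language $\mathcal L(G)$ consists of $K$ and the following forbidden strings:

- **(F1)** $\langle v\,c\rangle$, where $v\in\Gamma_\square^*$ contains $\square$ and has a phase, and either $v\notin U$ or that phase is $2$;
- **(F2)** $\langle w\,c\,\mathsf b^jc\rangle$, where $(w,i)$ is as in (K2) and $w\mathsf b^j$ has a phase other than $i$.

Both languages are prefix-closed and effectively regular.

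For $v\in\Gamma_\square^*$, let $o(v)$ be $\langle v\rangle$ with the stamped holes deleted. Thus $o(w)$ is the complete observation of a clause $w$. For $u\in\mathrm{Var}(w)$, the string $o(u)$ is an observation of $w$ with one message lost.

The stamps reveal where messages were lost. A lost letter might have been a hole, so (F1) leaves only the observations just described for enabling $c$. By (F2), each of these observations can serve only one phase, and that phase is its color.

Given a coloring $\chi$, define a supervisor $S_\chi$ by
$$c\in S_\chi(t)\iff t=o(v)\text{ for some }v\in U\cup W_2\text{ of phase }\chi(v).$$

**Proposition 4.**

1. *Every $S_\chi$ is safe. It generates all strings (K1), and exactly those strings (K2) whose demand is met by $\chi$. It is finite-state if $\chi$ is regular.*
2. *For every safe $S$, there is a coloring $\chi$ with $\mathcal L(S/G)\subseteq\mathcal L(S_\chi/G)$. If $S$ is finite-state, $\chi$ can be chosen regular.*
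3. *If a computable supervisor achieves $K$, then there is a computable solution.*

Every demand $(w,i)$ can be padded with blanks to phase $i$. Hence the languages $\mathcal L(S_\chi/G)$ are ordered by inclusion exactly as the sets of met demands are. In particular, $K$ is achievable if and only if a solution exists.

### C. The formula of a machine

**Definition 7.** A *machine* has disjoint finite sets $A\ni\mathsf b$ of tape letters and $E_0,E_1$ of head letters. Its *configurations* are the words in $A^*(E_0\cup E_1)A^*\mathsf b$. A configuration $k$ has parity $\mathrm{par}(k)=p$ if its head letter lies in $E_p$. The machine has a finite set $\Lambda$ of rules of the forms
$$ea\to a'e'\qquad\text{and}\qquad ae\to e'a',$$
where $a,a'\in A$, $e\in E_p$, and $e'\in E_{1-p}$ for some $p$. A *step* applies a rule between a prefix $\xi\in A^*$ and a suffix $\eta\in A^*\mathsf b$. The machine also has regular sets $\mathit{Init}$ and $\mathit{Err}$ of configurations, both closed under appending $\mathsf b$.

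An *invariant* is a union of $\approx$-classes of configurations that contains $\mathit{Init}$, avoids $\mathit{Err}$, and is closed under steps.

Any nondeterministic Turing machine with a one-way infinite tape, whose head moves at every step, can be written in this form. A head letter records the state, the scanned symbol, and a bit that is initially $0$ and flips at each step. Every move of the Turing machine becomes a step once enough blanks are appended.

We define a formula over $\Gamma=A\cup E_0\cup E_1\cup\Lambda\cup\{\#\}$. Every configuration $k$ gives a variable $\square k$. For $k\in\mathit{Init}$, we put $\#k$ in $W_{\mathrm{par}(k)}$. For $k\in\mathit{Err}$, we put $\#k$ in $W_{1-\mathrm{par}(k)}$.

For each rule $r=(ea\to a'e')$ with $e\in E_p$, and all $\xi\in A^*$ and $\eta\in A^*\mathsf b$, we include the following variables $u_j$ and clauses $w_j$:
$$
\begin{aligned}
u_0&=\square\,\xi\,e\,a\,\eta, &\qquad w_1&=r\,\xi\,e\,a\,\eta\ \in W_{1-p},\\
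u_1&=r\,\xi\,e\,\square\,\eta, & w_2&=r\,\xi\,e\,e'\,\eta\ \in W_{p},\\
u_2&=r\,\xi\,\square\,e'\,\eta, & w_3&=r\,\xi\,a'\,e'\,\eta\ \in W_{1-p},\\
u_3&=\square\,\xi\,a'\,e'\,\eta .
\end{aligned}\tag{4}
$$
For a rule $ae\to e'a'$, we exchange the two letters between $\xi$ and $\eta$ in all seven words. There are no other variables or clauses.

**Proposition 5.** *This construction gives an erasure formula. Every solution yields an invariant, and every invariant yields a solution. Both conversions preserve regularity and computability. Moreover, one can construct a regular coloring $\chi_\emptyset$ whose unmet demands are exactly $(\#k,\mathrm{par}(k))$ for $k\in\mathit{Init}$.*

### D. The dichotomy

**Theorem 2.** *Fix a network with $N_{l,o}\ge1$. The following statements hold already for plants with $\Sigma_o=\Sigma$ and $|\Sigma_c|=1$.*

1. *Deciding whether some supervisor achieves $K$ is co-r.e.-complete.*
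2. *It is undecidable whether a given finite-state safe supervisor is maximal.*
3. *Deciding whether some finite-state supervisor achieves $K$ is r.e.-complete. It remains undecidable when $K$ is promised to be achievable.*
4. *There are $G$ and an achievable $K$ for which no computable supervisor is maximal.*
5. *There are $G$ and an achievable $K$ for which the language of every finite-state safe supervisor is strictly contained in that of another finite-state safe supervisor.*

*Proof.* Propositions 4 and 5 effectively associate a pair $(G,K)$ with each machine, with three properties. The language $K$ is achievable if and only if an invariant exists. A finite-state supervisor achieves $K$ if and only if a regular invariant exists. If a computable supervisor achieves $K$, then a computable invariant exists.

*Part 1.* Let $T$ be a deterministic Turing machine started on the blank tape. Let $\mathit{Init}$ be the class of its start configuration, and let $\mathit{Err}$ be the set of its halting configurations. An invariant exists exactly when $T$ does not halt. This proves hardness.

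For membership, note that the strings of length at most $h$ in $\mathcal L(S/G)$ can be computed from the values of $S$ on observations of length at most $h$. By König's lemma, if $K$ is not achievable, then for some $h$ all of these finitely many partial supervisors fail on strings of length at most $h$. Such an $h$ can be found by search.

*Part 2.* Use the same machine and the finite-state safe supervisor $S_{\chi_\emptyset}$. Its unmet demands differ only in trailing blanks. So a coloring that meets a strict superset of its demands is a solution. By Proposition 4, $S_{\chi_\emptyset}$ is maximal exactly when there is no solution, that is, exactly when $T$ halts.

*Parts 3 and 4.* There are disjoint r.e. sets $B_0,B_1\subseteq\mathbb N$ such that no computable set contains $B_0$ and avoids $B_1$ [19]. Given $T$, construct a nondeterministic Turing machine with two stages.

- The first stage enumerates $B_0$. Whenever a number $j$ appears, the machine may continue, or it may clean its tape and enter a checkpoint $k_j$. In $k_j$, the tape holds $j$ in unary, the head is on the first cell, and the state is the start state of the second stage. The parity is then $0$.
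- From $k_j$, the second stage enumerates $B_1$ and enters an error state if $j$ appears.

Each stage interleaves its enumeration with a simulation of $T$, and stops without error if $T$ halts. Let $\mathit{Init}$ be the class of the start configuration, and let $\mathit{Err}$ consist of the configurations in the error state.

Since $B_0\cap B_1=\emptyset$, the reachable configurations form an invariant. So $K$ is always achievable.

If $T$ halts, every computation from the start is finite. By König's lemma, only finitely many $\approx$-classes are reachable. This invariant is therefore regular, and a finite-state supervisor achieves $K$.

If $T$ does not halt, every invariant contains $k_j$ for $j\in B_0$ and omits $k_j$ for $j\in B_1$. No invariant is computable, so no computable supervisor achieves $K$. As $K$ is achievable, no computable supervisor is maximal.

This proves Part 4 and the hardness in Part 3. Membership in Part 3 follows by enumerating the finite-state supervisors and using Remark 1.

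*Part 5.* Let $L=\{0^j1^j:j\ge0\}$. Take a two-stage machine that works between end markers, so that no rule contains $\mathsf b$. Let $\mathit{Init}$ consist of its start configurations on all inputs $v\in\{0,1\}^*$. If $v\in L$, the first stage restores the input and enters a checkpoint $k_v$, with the head on the left marker. Otherwise it stops. From $k_v$, the second stage enters the error state exactly when $v\notin L$.

The reachable configurations form an invariant, so there is a solution $\chi^*$. Every invariant $J$ satisfies $\{v:k_v\in J\}=L$, so no solution is regular.

Let $S$ be finite-state and safe, and let $\chi$ be a regular coloring given by Proposition 4(2). Some demand $(w,i)$ is not met by $\chi$. Call the length of a word without its trailing blanks its *weight*. No rule contains $\mathsf b$, so each clause has the same weight as its variables.

Let $\chi'$ agree with $\chi^*$ on words with the weight of $w$, and with $\chi$ elsewhere. Only finitely many $\approx$-classes change, so $\chi'$ is regular. It meets every demand of that weight, and the same demands of other weights as $\chi$. Hence $S_{\chi'}$ is finite-state and safe, and $\mathcal L(S/G)\subsetneq\mathcal L(S_{\chi'}/G)$. ∎

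Theorems 1 and 2 give the following classification.

**Corollary 1.** *For every network $(N_o,N_c,N_{l,o},N_{l,c})$, the following are equivalent.*

1. *$N_{l,o}=0$.*
2. *Achievability is decidable.*
3. *Achievability by a finite-state supervisor is decidable.*
4. *Maximality of a given finite-state supervisor is decidable.*
5. *Whenever a safe supervisor exists, a computable maximal supervisor exists.*
6. *Whenever a safe supervisor exists, the languages of the finite-state safe supervisors have a maximal element.*

## VI. Comparison With Earlier Work

Section VI of [1] suggests issuing, after each observation, a largest action among those that allow safety to be maintained. This rule is safe, and none of its actions can be enlarged. However, it need not produce a maximal language, whichever way its ties are broken.

**Example 1.** Let $N_c=2$ and $N_o=N_{l,o}=N_{l,c}=0$. Let $\Sigma=\Sigma_o=\{\alpha,\beta,\lambda\}$, $\Sigma_c=\{\beta,\lambda\}$, and
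$$\mathcal L(G)=\overline{\{\lambda,\ \alpha\alpha\lambda,\ \alpha\alpha\beta\lambda\}},\qquad K=\overline{\{\alpha\alpha\beta,\ \alpha\alpha\lambda\}}.$$
The unique greedy initial action is $\{\alpha,\beta\}$. The whole string $\alpha\alpha\beta$ can occur under this action. Either $S(\alpha)$ or $S(\alpha\alpha)$ can then govern the next event, so both must disable $\lambda$. Thus every greedy supervisor excludes $\alpha\alpha\lambda$.

Now let $S(\alpha)=\{\alpha,\lambda\}$, $S(\alpha\alpha)=\{\alpha,\beta\}$, and $S(t)=\{\alpha\}$ otherwise. The string $\alpha\alpha\lambda$ can occur while $S(\alpha\alpha)$ is delayed. The event $\beta$ occurs only after $S(\alpha\alpha)$ has been executed, and from then on $\lambda$ is disabled. So $S$ achieves $K$.

The existence condition of [9] concerns an upper approximation of the closed-loop language. The same is true of the related condition for sensor attacks, which is shown to be decidable in [13]. There, successive events may use mutually inconsistent histories of the channels. Our reduction relies on consistency: a message that was lost before the first $c$ in (F2) is still lost at the second.

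Lin, Zhu, Tai, Ware, and Su [12] model lossy channels explicitly and compute a supremal supervisor. Their supervisor may choose among several commands nondeterministically. Theorem 2 concerns the deterministic supervisors of [1] and [2], so the two results are compatible.

Undecidability is known for decentralized observation and control [14], [15]. The closest argument is that of Yin [16], who uses two agents and an exclusive-or fusion rule to make a Boolean valuation invariant under rewriting. Theorem 2 needs one supervisor, no unobservable events, and no marking.

Several of our tools have precedents. Colorings of configuration graphs appear in work on automatic relations [17]. Computable colorable graphs without computable colorings go back to Bean [18]. Ordered subset constructions are familiar from automata on infinite objects [20]. The contributions here are the realization of coloring constraints by message losses and the use of ranked estimates for networked synthesis.

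## VII. Application

Let $\mathcal L^0(S/G)$ be the language of the runs in which no observation is lost. These runs may still contain delays and control losses. A designer may require safety on all runs while counting only $\mathcal L^0(S/G)$ as useful behavior. This problem can be solved for every network.

**Theorem 3.** *For any network, it is decidable whether some supervisor satisfies $R\subseteq\mathcal L^0(S/G)$ and $\mathcal L(S/G)\subseteq K$. If so, one can compute a finite-state such supervisor $S^*$ for which no safe $S$ has $\mathcal L^0(S^*/G)\subsetneq\mathcal L^0(S/G)$.*

*Proof.* Let $\mathcal E_S(t)$ be the set of tuples $(q,x,n,\phi,y,m)$ that are reachable with observation $t$. This is the augmented state estimate of [1]. By Proposition 1, it has finitely many possible values. The set $\mathcal E_S(\varepsilon)$ is determined by $S(\varepsilon)$. The set $\mathcal E_S(t\sigma)$ is obtained from $\mathcal E_S(t)$ by delivering $\sigma$ with the action $S(t\sigma)$ and closing under the other four kinds of moves. The supervisor is safe exactly when all plant states in all these sets lie in $Q_K$.

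Construct the ranked estimates of Section IV for the network $(N_o,N_c,0,N_{l,c})$, whose closed-loop language is $\mathcal L^0(S/G)$. Add the augmented estimate for the original network as a second component of each vertex. Call a vertex clean if its list is clean and its second component has only plant states in $Q_K$. The supervisors that stay in the resulting set $\mathcal Z$ from their initial vertex are exactly those that satisfy the two inclusions.

The proof of Proposition 3 uses only that the graph is finite and deterministic and that its lists are updated by NEXT. It therefore applies to this graph. Maximality follows as in Theorem 1. ∎

## VIII. Conclusion

For one deterministic supervisor and FIFO channels with bounded delays and losses, the possibility of losing observations determines whether maximally permissive synthesis is always possible. Without observation losses, ranked estimates give a finite-state maximal supervisor. With them, achievability is undecidable and all maximal supervisors may be noncomputable. Synthesis becomes effective again if permissiveness is measured on the runs without observation losses. We have not determined the exact complexity of achievability for $N_{l,o}=0$, or its optimal dependence on the delay bounds.

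## References

[1] Y. Hou, Y. Ji, G. Wang, C.-Y. Weng, and Q. Li, "Online state estimation for supervisor synthesis in discrete-event systems with communication delays and losses," arXiv:2201.04800, 2022.

[2] P. J. Ramadge and W. M. Wonham, "Supervisory control of a class of discrete event processes," *SIAM J. Control Optim.*, vol. 25, no. 1, 1987.

[3] F. Lin and W. M. Wonham, "On observability of discrete-event systems," *Inform. Sci.*, vol. 44, no. 3, 1988.

[4] J. N. Tsitsiklis, "On the control of discrete-event dynamical systems," *Math. Control Signals Systems*, vol. 2, no. 2, 1989.

[5] N. Ben Hadj-Alouane, S. Lafortune, and F. Lin, "Centralized and distributed algorithms for on-line synthesis of maximal control policies under partial observation," *Discrete Event Dyn. Syst.*, vol. 6, no. 4, 1996.

[6] X. Yin and S. Lafortune, "Synthesis of maximally permissive supervisors for partially-observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 61, no. 5, 2016.

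[7] X. Yin and S. Lafortune, "Synthesis of maximally-permissive supervisors for the range control problem," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[8] X. Yin and S. Lafortune, "On maximal permissiveness in partially-observed discrete event systems: Verification and synthesis," in *Proc. WODES*, 2016.

[9] F. Lin, "Control of networked discrete event systems: Dealing with communication delays and losses," *SIAM J. Control Optim.*, vol. 52, no. 2, 2014.

[10] S. Shu and F. Lin, "Supervisor synthesis for networked discrete event systems with communication delays," *IEEE Trans. Autom. Control*, vol. 60, no. 8, 2015.

[11] Z. Liu, X. Yin, S. Shu, F. Lin, and S. Li, "Online supervisory control of networked discrete event systems with control delays," *IEEE Trans. Autom. Control*, vol. 67, no. 5, 2022.

[12] L. Lin, Y. Zhu, R. Tai, S. Ware, and R. Su, "Networked supervisor synthesis against lossy channels with bounded network delays as non-networked synthesis," arXiv:2103.11273, 2021.

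[13] S. Zheng, S. Shu, and F. Lin, "CA-observability of discrete event systems under cyber attacks," arXiv:2610.08263, 2026.

[14] S. Tripakis, "Undecidable problems of decentralized observation and control on regular languages," *Inform. Process. Lett.*, vol. 90, no. 1, 2004.

[15] J. G. Thistle, "Undecidability in decentralized supervision," *Systems Control Lett.*, vol. 54, no. 5, 2005.

[16] X. Yin, "Decentralized decision-making for finite-state systems over finite alphabets is undecidable," arXiv:2606.18126, 2026.

[17] P. Barceló, D. Figueira, and R. Morvan, "Separating automatic relations," in *Proc. MFCS*, 2023.

[18] D. R. Bean, "Effective coloration," *J. Symbolic Logic*, vol. 41, no. 2, 1976.

[19] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[20] D. E. Muller and P. E. Schupp, "Simulating alternating tree automata by nondeterministic automata: New results and new proofs of the theorems of Rabin, McNaughton and Safra," *Theoret. Comput. Sci.*, vol. 141, 1995.

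## Appendix

### A. Proof of Proposition 1

A message in either channel has been followed by at most $N$ events. So at most $N+1$ messages are in the channels. For the same reason, at the moment of the last execution, at most $N$ messages were newer than the executed one.

Since that moment, there have been at most $N_{l,c}$ control losses. Each delivery since then produced an action that was lost or is still in $y$. There were thus at most $N_{l,c}+N+1$ deliveries. They split the period into at most $N_{l,c}+N+2$ intervals, each with at most $N_{l,o}$ observation losses.

Every message created in this period has been lost or is still in a channel. The number of messages newer than the last executed one is therefore at most
$$N+N_{l,c}+N_{l,o}(N_{l,c}+N+2)+(N+1)\le D.$$

Finally, let $j<j'$ be delivered successively. Just before $j'$ is delivered, the last executed message has number at most $j$. Hence $j'-j\le D$. ∎

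### B. Proof of Proposition 2

Start from $(\rho_{S(\varepsilon)})$. By induction on $t$, the profiles $\rho_i\cdot u$ at $z_t$ are exactly the profiles $\rho_{S(\varepsilon)}\cdot_Ss$ with $s\in\mathcal L(G)$ and $P(s)=t$. By (1), $S$ is feasible if and only if every $z_t$ is clean. In that case, the set of all $z_t$ has the closure property that defines $\mathcal Z$, so it is contained in $\mathcal Z$. The converse holds because every vertex of $\mathcal Z$ is clean.

Fix a path to a vertex. By Proposition 1, the configurations in its profiles $\rho_i\cdot u$ involve only the last $D+1$ actions on the path, counting the initial action. Given these actions, the number of possible configurations is bounded in terms of the network alone. So there are $O(|Q|)$ possible profiles and $2^{O(|Q|\log(|Q|+1))}$ possible lists. The actions have at most $|\Pi|^{D+1}=2^{O(|\Sigma|)}$ choices.

To compute NEXT, run a breadth-first search over unobservable events from each of $\rho_1,\rho_2,\ldots$ in turn, trying events alphabetically. This finds the profiles in the order of their least pairs $(i,u)$. The time bound follows. ∎

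### C. Proof of Proposition 3

We use three properties of $\prec$.

- **(O1)** $X\preceq Y$ if and only if $X|_h\preceq Y|_h$ for all $h$. If $X|_h\ne Y|_h$, these truncations compare as $X$ and $Y$ do.
- **(O2)** If the pairs are partitioned into blocks and $X\cap B\preceq Y\cap B$ for each block $B$, then $X\preceq Y$.
- **(O3)** Each map $\mathrm{PRE}=\mathrm{PRE}_{z,\sigma,\pi}$ preserves $\prec$, and $\mathrm{PRE}(X)|_{h+1}=\mathrm{PRE}(X|_h)$.

Property (O1) holds because the pairs of level at most $h$ form an initial segment. For (O2), consider the block that contains the least element of $X\triangle Y$. The identity in (O3) follows from the definition.

To see that PRE preserves $\prec$, let $(j,s)$ be the least element of $X\triangle Y$, and let $(i,u)$ be the least pair with $g(i,u)=j$. Take any element $(i',u'\sigma s')$ of
$$\mathrm{PRE}(X)\triangle\mathrm{PRE}(Y)=\mathrm{PRE}(X\triangle Y),$$
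and put $j'=g(i',u')$. Then $(j,s)\le(j',s')$. If $P(s)\ne P(s')$, then $\sigma P(s)$ precedes $\sigma P(s')$. Otherwise $j\le j'$, and the sorting in Definition 3 gives $(i,u)\le(i',u')$. If these two pairs are equal, then $j=j'$, and the unobservable segments of $s$ and $s'$ decide the comparison as before.

So $(i,u\sigma s)$ is the least element of the symmetric difference. It lies in $\mathrm{PRE}(Y)$ exactly when $(j,s)\in Y$. This proves (O3).

*The limit of the recursion.* By (O1), truncation commutes with finite maxima. Induction with (O3) therefore gives $V_{h+1}(z)|_h=V_h(z)$. Put $V(z)=\bigcup_hV_h(z)$, so that $V(z)|_h=V_h(z)$. Then
$$V(z)=O_0(z)\cup\bigcup_{\sigma\in\Sigma_o}\ \max_{\pi\in\Pi(z,\sigma)}\mathrm{PRE}_{z,\sigma,\pi}\big(V(\mathrm{NEXT}(z,\sigma,\pi))\big),\tag{5}$$
because the two sides have the same truncations.

*Optimality.* Write $S_\sigma(t)=S(\sigma t)$. Splitting strings at their first observable event gives
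$$O(z,S)=O_0(z)\cup\bigcup_{\sigma\in\Sigma_o}\mathrm{PRE}_{z,\sigma,S(\sigma)}\big(O(\mathrm{NEXT}(z,\sigma,S(\sigma)),S_\sigma)\big).\tag{6}$$
The terms lie in disjoint blocks: level $0$, and one block for each first observable event. Suppose that $S$ stays in $\mathcal Z$ from $z$. Induction on $h$, using (2), (6), (O2), and (O3), gives $O(z,S)|_h\preceq V_h(z)$. Hence $O(z,S)\preceq V(z)$.

Now fix a maximizing action in (5) for every $(z,\sigma)$, and let $S$ follow these choices from $z$. Induction on $h$, simultaneously for all $z$ and using (5) and (6), gives $O(z,S)|_h=V(z)|_h$. Hence $O(z,S)=V(z)$.

*The horizon.* Consider one of the sets compared in (5), and fix an index $i$. The strings paired with $i$ in this set are accepted by a complete deterministic automaton with at most $d$ states. Before the event $\sigma$, the automaton stores the current profile. Afterwards it stores the current vertex and profile, and follows the fixed maximizing choices. One further state is a sink. The same bound holds for the sets $V((\rho_\pi))$.

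Two such automata with different languages differ on a string of length less than $d^2=H$. By (O1), each action $\kappa(z,\sigma)$ chosen in Step 2 therefore attains the maximum in (5), and $\pi_0$ maximizes $V((\rho_\pi))$.

The supervisor $S^*$ stays in $\mathcal Z$, so it is feasible. For every feasible $S$, equation (1) gives
$$\{1\}\times\mathcal L(S/G)\preceq V((\rho_{S(\varepsilon)}))\preceq V((\rho_{\pi_0}))=\{1\}\times\mathcal L(S^*/G).$$

*Running time.* Each set compared in (2) is represented by similar automata with $O((h+1)d)$ states. They also count levels and use the maximizing actions of the earlier rounds.

To compare two sets, form the product automata for their symmetric difference, one for each index. Find the shortlex-least observation $t$ of an accepted string, and then the least index $i$ for which $t$ occurs. Then find $u_0,u_1,\ldots$ in turn. Each is the shortlex-least unobservable string after which the rest of $t$ can still be completed to an accepted string. These are shortest-path and reachability computations in graphs of polynomial size. They give the least element of the symmetric difference, or show that it is empty. ∎

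### D. Proof of Proposition 4

We prove three claims.

**Claim 1.** *Suppose that $c$ occurs in a run under $S_\chi$, and let $v'\in\Gamma_\square^*$ be the word of letters generated before it. Then there is $v\in U\cup W_2$ of phase $\chi(v)$ with $|v|=|v'|$ and the following property. The letters of $v'$ delivered so far are exactly those at the non-hole positions of $v$, and $v$ agrees with $v'$ at these positions.*

*Proof.* The action in use contains $c$. So it was issued at an observation $o(v)$, where $v\in U\cup W_2$ has phase $\chi(v)$.

Let $p_1<\cdots<p_h$ be the non-hole positions of $v$. Let $p'_1<\cdots<p'_h$ be the positions in $v'$ of the delivered letters that form this observation. Put $p_0=p'_0=0$. The stamps give $p_j\equiv p'_j\pmod{3\ell}$. The differences $p_j-p_{j-1}$ are $1$ or $2$. By Proposition 1, the differences $p'_j-p'_{j-1}$ lie between $1$ and $D$. So $p_j=p'_j$ for all $j$, by induction.

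The word $v$ does not end with a hole, so the last executed message is that of letter number $|v|$. Proposition 1 gives $0\le|v'|-|v|\le D<\ell$. The plant offers $c$ only when $\ell$ divides $|v'|$, and $\ell$ also divides $|v|$. Hence $|v'|=|v|$. ∎

**Claim 2.** *Let $S$ be safe, let $w\in W_i$ have phase $i$, and suppose that $\langle wc\rangle\in\mathcal L(S/G)$. Then either $c\in S(o(w))$, or $i\ne2$ and $c\in S(o(u))$ for some $u\in\mathrm{Var}(w)$.*

*Proof.* Take a run that generates $\langle wc\rangle$, and let $j$ be the last message executed before $c$. Obtain $v$ from $w$ by writing $\square$ at every position after $j$, and at every earlier position whose observation was lost. The action that enables $c$ is $S(o(v))$.

Repeat the moves preceding $c$ with $\langle v\rangle$ in place of $\langle w\rangle$. This is possible because these events are uncontrollable, $\langle v\rangle\in\mathcal L(G)$, and the conditions on moves 2–5 do not depend on the contents of messages. The delivered messages with numbers at most $j$ are unchanged, and no later message is executed. So the final action is again $S(o(v))$, which contains $c$.

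Since $S$ is safe, $\langle vc\rangle$ is not of the form (F1). Thus either $v=w$, or $v\in U$ and $i\ne2$. In the latter case $v$ has exactly one hole, so $v\in\mathrm{Var}(w)$. ∎

**Claim 3.** *Let $S$ be safe, let $w\in W_i$ have phase $i$, and let $v\in\{w\}\cup\mathrm{Var}(w)$ satisfy $c\in S(o(v))$. If $v\mathsf b^j$ has a phase other than $i$, then $c\notin S(o(v\mathsf b^j))$.*

*Proof.* Generate $\langle w\rangle$ by a prompt run that loses only the letter at the hole of $v$, if there is one. The last letter is delivered, so the action in use is $S(o(v))$. Let $c$ occur and lose its message. This is permitted because the preceding message was delivered. Then generate and deliver $j$ blanks, where $j\ge1$.

The action in use is now $S(o(v\mathsf b^j))$. If it contained $c$, the run could complete a string of the form (F2). ∎

*Part 1.* Suppose that $S_\chi$ generates $\langle v'c\rangle$ with $v'\in\Gamma_\square^*$, and take $v$ from Claim 1. If $v'$ contains a hole, then $v'=v\in U$, and its phase is $\chi(v)\ne2$. So no string (F1) is generated. If instead $v'=w\in W_i$ has phase $i$, then $v\in\{w\}\cup\mathrm{Var}(w)$ and $\chi(v)=i$. So a string (K2) is generated only if its demand is met.

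Suppose that $S_\chi$ generates a string $\langle wc\mathsf b^jc\rangle$ of the form (F2). Claim 1 gives words $v_1$ and $v_2$ for the two occurrences of $c$. We have $v_1\in\{w\}\cup\mathrm{Var}(w)$, and (3) gives $v_2\in(\{w\}\cup\mathrm{Var}(w))\mathsf b^j$.

The last letter of $w$ was delivered before the first $c$. By FIFO, the same letters of $w$ have therefore been delivered at both occurrences. Hence $v_2=v_1\mathsf b^j$. The two words have the same color and thus the same phase, contrary to (F2). So $S_\chi$ is safe.

All strings (K1) are generated, since their events are uncontrollable. Suppose that $w\in W_i$ has phase $i$ and that $v\in\{w\}\cup\mathrm{Var}(w)$ has color $i$. The prompt run that loses only the letter at the hole of $v$, if any, generates $\langle wc\mathsf b^j\rangle$ for any $j$.

Finally, $o$ is computed by a finite transducer. So the observations at which $S_\chi$ enables $c$ form a regular set when $\chi$ is regular.

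*Part 2.* Say that a word $v$ *asserts $i$ with witness $w$* if

- $w\in W_i$ has phase $i$ and $v\in\{w\}\cup\mathrm{Var}(w)$;
- $c\in S(o(v))$; and
- $v=w$ or $i\ne2$.

Two words in the same $\approx$-class cannot assert different colors, by Claim 3 applied to the shorter word. Give each class the color asserted in it, and color $0$ if there is none. This is a coloring $\chi$.

By Claim 2, $\chi$ meets the demand of every string (K2) generated under $S$. Part 1 then gives $\mathcal L(S/G)\subseteq\mathcal L(S_\chi/G)$. If $S$ is finite-state, the words that assert $i$ form a regular set, and so does the union of their $\approx$-classes. So $\chi$ is regular.

*Part 3.* Repeat the construction of Part 2, but allow as a witness for $i$ only the shortest word of phase $i$ in each $\approx$-class of $W_i$. Since $S$ achieves $K$, Claim 2 applies to each of these witnesses. By (3), the resulting coloring is a solution.

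Given $v$, any witness for a word in its class is $\approx$-equivalent to $v$, or to one of the $|\Gamma|$ words obtained by filling the hole of $v$. Since each $W_i$ is regular, the finitely many allowed witnesses in these classes can be computed. The color of $v$ is then determined by finitely many values of $S$. ∎

### E. Proof of Proposition 5

We first show that
$$\mathrm{Var}(\#k)=\{\square k\},\qquad \mathrm{Var}(w_j)=\{u_{j-1},u_j\}\quad(j=1,2,3).\tag{7}$$
The first equality holds because no variable begins with $\#$.

For the second, let $r=(ea\to a'e')$; the other form is symmetric. Erasing the first letter of $w_1$ or $w_3$ gives $u_0$ or $u_3$, respectively. Erasing the first letter of $w_2$ gives no variable, because two head letters remain.

The variables that begin with $r$ form the set
$$rA^*e\,\square\,A^*\mathsf b\ \cup\ rA^*\square\,e'A^*\mathsf b .$$
So any other erased letter must immediately follow $e$ or immediately precede $e'$. Since $e\ne e'$, this gives only $u_1$ for $w_1$, only $u_1$ and $u_2$ for $w_2$, and only $u_2$ for $w_3$. This proves (7).

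The sets $U,W_0,W_1$ are regular and closed under appending blanks, and (7) implies (3). So we have an erasure formula.

*From a solution to an invariant.* Let $\chi$ be a solution, and put
$$J=\{k:\chi(\square k)=\mathrm{par}(k)\}.$$
The clauses $\#k$ show that $J$ contains $\mathit{Init}$ and avoids $\mathit{Err}$. For a step as in (4), the clauses $w_1,w_2,w_3$ give
$$\chi(u_0)=p\ \Rightarrow\ \chi(u_1)=1-p\ \Rightarrow\ \chi(u_2)=p\ \Rightarrow\ \chi(u_3)=1-p .$$
The successor configuration has parity $1-p$, so $J$ is closed under steps. Thus $J$ is an invariant.

*From an invariant to a solution.* More generally, let $J$ be a union of $\approx$-classes that is closed under steps and avoids $\mathit{Err}$. Give every clause color $2$. Put $\chi_J(\square k)=\mathrm{par}(k)$ if $k\in J$, and $\chi_J(\square k)=1-\mathrm{par}(k)$ otherwise. In (4), put
$$\chi_J(u_1)=1-\chi_J(u_0),\qquad \chi_J(u_2)=\chi_J(u_0).$$
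This is well defined, because a variable that begins with a rule determines that rule, its own place in (4), and the words $\xi$ and $\eta$. It is also constant on $\approx$-classes.

The clauses $w_1$ and $w_2$ each have variables of both colors. For $w_3$, either $\chi_J(u_2)=1-p$, or $\chi_J(u_0)=p$. In the latter case, the step starts in $J$ and hence ends in $J$, so $\chi_J(u_3)=1-p$. The demands that come from $\mathit{Err}$ are met because $J$ avoids $\mathit{Err}$.

The only unmet demands are therefore $(\#k,\mathrm{par}(k))$ for $k\in\mathit{Init}\setminus J$. So an invariant gives a solution, and $J=\emptyset$ gives $\chi_\emptyset$.

In both directions, the words involved are obtained from one another by finite transducers. Hence both conversions preserve regularity and computability. ∎
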